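# Certifying Isolated Translators of Any Size in Two Random Models of Conversation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one tell that a translation is correct by reading only the translation? Goldwasser, Gruber, Kalai and Paradise showed that plausibility implies accuracy when the translator is small compared with the common ground between the two languages. They also suggested that translators working on separate paragraphs in isolation could not sustain a false account. We prove this for translators of unlimited size, in conversational versions of their two models.

A conversation consists of a call and a response linked by any number of independent facts. Each turn is translated by an arbitrary function, which may be chosen with full knowledge of both languages. In the common nonsense model, we treat every distribution of facts with bounded density, a spectral gap and no frequent words. We show that output which is nearly always plausible, and overuses no word, is nearly always correct. In the random knowledge graph model with source degree $d$ at least polylogarithmic, we show that the score of a shuffle test equals an explicit measure of accuracy up to $\tilde O(d^{-1/2})$. Neither bound depends on the length of the conversation or the size of the translator. The results are information-theoretic.

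## 1 Introduction

Goldwasser, Gruber, Kalai and Paradise [1], henceforth GGKP, developed a theory of Unsupervised Machine Translation (UMT) for sources, such as whale communication, that come with no parallel text. Their learner has a *prior* that tells it which target texts are plausible, and it looks for a translator with plausible output. They showed that a wrong translator is likely to produce some nonsense, and then took a union bound over the translator family $\Theta$.

This argument requires $\log|\Theta|$ to be smaller than the number of independent pieces of common ground. Their bound therefore has a floor, proportional to $\log|\Theta|$, that no amount of data removes. They proved that the floor is unavoidable for some families [1, Theorem 3.5].

**Challenges.** A translator built from a large language model may know everything that the prior knows. It can ignore its input and invent a fluent dialogue. Some restriction is needed, but a bound on size is a poor fit for such a system.

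GGKP proposed a different restriction in their discussion [1, Section 4]. If paragraphs are translated separately, the translators act as *isolated adversaries*, who must keep a false account consistent without talking to each other. GGKP argued informally that they would eventually be caught. Paradise, Gruber and Kalai [2] later proposed an evaluation method based on turn-by-turn translation and shuffling.

Proving that isolation suffices is difficult because the adversaries see correlated texts of unbounded length. They may use all of this correlation to coordinate a single false statement. They have doubly exponentially many strategies, while the common ground stays fixed, so a union bound over strategies is not available.

### 1.1 Framework and results

A *fact* is a pair of words, as in GGKP's knowledge graphs. A *conversation* consists of $k$ independent facts $(a_1,b_1),\dots,(a_k,b_k)$, which we call its *threads*. One speaker makes a call with meaning $a=(a_1,\dots,a_k)$. The other gives a response with meaning $b=(b_1,\dots,b_k)$. Each turn may express its meaning in any way at all.

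One translator reads the call and outputs a word $F$. Another reads the response and outputs a word $G$. Both words come from a target vocabulary of size $n$. We write source words as their correct translations, so $(F,G)$ correctly translates thread $i$ when it equals $(a_i,b_i)$. Longer translations are handled one output fact at a time.

**Common nonsense model.** Start with a distribution of facts and a prior that accepts all of them. Then declare each pair of words to be nonsense with probability $\alpha$, and remove it from both. An output *fails* if it is implausible or contains a word that its translator overuses.

**Theorem 1.1** (Theorem 3.3, simplified). *Fix $\alpha\in(0,1/2]$. Suppose the initial distribution has bounded density relative to the product of its marginals, maximal correlation bounded away from $1$, and word probabilities at most $n^{-\Omega(1)}$. With high probability over the nonsense, for every $k$ and every isolated pair $F,G$,*
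$$\max_i\ \Pr[(F,G)=(a_i,b_i)]\ \ge\ \Big(1-\frac{\Pr[\text{failure}]}{\alpha}-n^{-\Omega(1)}\Big)_+^{O(1)} .$$

A pair that almost never fails is thus almost always correct. Moreover, any failure rate bounded below $\alpha$ certifies a constant probability of being correct. The threshold $\alpha$ is best possible, since pairing unrelated words can achieve it.

**Knowledge graph model.** GGKP's other model allows sparse graphs that agree only partly. Here $p$ is the edge density, $d$ is the average source degree, and $\alpha$ is the agreement. The *shuffle score* measures how much plausibility drops when the response is taken from another conversation. Let $w_i(F)$ be the probability that $F=a_i$, minus the chance level, and define $w_i(G)$ likewise.

**Theorem 1.2** (Theorem 3.6, simplified). *If $d\ge 50\ln n$, then with high probability over the graphs, for every $k$ and every isolated pair $F,G$,*
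$$\text{shuffle score}\ =\ \alpha(1-p)\sum_{i=1}^k w_i(F)\,w_i(G)\ \pm\ O\!\big((\ln n)^{5/2}/\sqrt d\big).$$

Up to the error term, score can be earned only by translating correctly.

**Comparison to earlier bounds.** GGKP's common nonsense theorem uses an independent coin for every complete text. Ours uses $n^2$ coins, however long the texts are. Their knowledge graph theorem assumes that translators work word by word. Here this is a conclusion.

**Contributions.** We give accuracy certificates that need no reference translations and hold against adversarial translators of any size. We derive a learning bound whose floor is independent of the translator family. We also show that Theorem 1.1 needs isolation, the check on overused words, and the spectral gap. The main technical tool is an adaptive way of making two correlated parties nearly independent while keeping both of their outputs unpredictable.

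**Organization.** Section 2 gives the framework, Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendices A and B. Related and future work are in Appendices C and D.

## 2 The General Framework

We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. From here on, $O(\cdot)$ hides only absolute constants.

**Conversations.** The target vocabulary is a set $Y$ of size $n\ge3$. The ground-truth dictionary is an injection from the source vocabulary $X$ into $Y$. We use it to regard $X$ as a subset of $Y$. This is only notation, and a learner is not given the dictionary.

Facts follow a distribution $\tau$ on $X^2$ with marginals $\mu$ and $\nu$. On each side we ignore words of probability zero. A conversation is $(a,b)\sim\tau^k$, and $(\tilde a,\tilde b)$ denotes an independent conversation.

**Prior.** There is a set $\Pi\subseteq Y^2$ of *plausible* facts. The prior on complete translations is uniform on $\Pi^k$.

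**Translators.** An *isolated pair* consists of random words $F,G\in Y$. The word $F$ is generated from $a$ and private coins, and $G$ is generated from $b$ and independent private coins. The rules that generate them may depend arbitrarily on $\tau$, $\Pi$ and the dictionary. Any function of an encoding of $a$ is also a function of $a$, so the surface form of a turn does not matter.

A *turn-by-turn translator* generates $(F_1,\dots,F_k)$ from $a$ and $(G_1,\dots,G_k)$ from $b$ in the same way. Each *slot* $(F_t,G_t)$ is then an isolated pair. The translator is *lossless* if both maps are deterministic and injective. The ground truth is $(F_t,G_t)=(a_t,b_t)$.

**Error.** The source and the prior are both invariant under reordering threads. We therefore minimize over permutations $\pi$ of $[k]$:
$$\mathrm{err}=\min_\pi\frac1k\sum_{t=1}^k\Pr\big[(F_t,G_t)\ne(a_{\pi(t)},b_{\pi(t)})\big].$$

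## 3 Models of Language

### 3.1 Common nonsense model

**Definition 3.1** (Regularity). Let $C\ge2$, $\gamma\in(0,1]$ and $D\ge1$. A distribution $\tau_0$ on $X^2$ with marginals $\mu_0,\nu_0$ is *$(C,\gamma,D)$-regular* if it satisfies three conditions.

1. *Density:* $\tau_0(x,x')\le C\mu_0(x)\nu_0(x')$ for all $x,x'$.
2. *Gap:* its maximal correlation is at most $1-\gamma$. Equivalently, for all real functions $u,v$,
$$\mathbb E_{\tau_0}(u(x)-v(x'))^2\ge\gamma\,(\operatorname{Var}u+\operatorname{Var}v).\tag{1}$$
3. *Spread:* every word has probability at most $1/D$ under $\mu_0$ and under $\nu_0$.

**Definition 3.2** (Common nonsense). Fix a regular $\tau_0$, any set $P\subseteq Y^2$ containing its support, and $\alpha\in(0,1/2]$. Let $S\subseteq Y^2$ contain each pair independently with probability $1-\alpha$. Set $\tau=\tau_0(\cdot\mid S)$ and $\Pi=P\cap S$.

A word $y$ is *rare for $F$* if $\Pr[F=y]\le D^{-1/2}$. Define
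$$\mathrm{fail}(F,G)=\Pr\big[(F,G)\notin\Pi,\text{ or one of }F,G\text{ takes a value that is not rare for it}\big].$$
We use two parameters, neither of which involves $k$:
$$\varepsilon=32\sqrt{\ln n}\;D^{-10^{-5}\gamma/\ln^2C},\qquad K=\frac{32\ln C}{\gamma}.$$

**Theorem 3.3** (Soundness in the common nonsense model). *Suppose $\varepsilon<1$. With probability at least $1-D^{-1/2}$ over $S$, the following holds. Each slot of the ground truth has $\mathrm{fail}=0$, and for every $k$ and every isolated pair,*
$$\max_{i\in[k]}\Pr[(F,G)=(a_i,b_i)]\ \ge\ \Big(1-\frac{\mathrm{fail}(F,G)+\varepsilon}{\alpha}\Big)_+^{K}.$$

For fixed $C$ and $\gamma$, we have $\varepsilon\to0$ once $D$ is a large enough power of $\ln n$. The source vocabulary may therefore be far smaller than the target vocabulary.

For a turn-by-turn translator, we use three statistics of its output:

- $\mathrm{fail}$ is the average of $\mathrm{fail}(F_t,G_t)$ over slots.
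- $\mathrm{imp}$ is the average of $\Pr[(F_t,G_t)\notin\Pi]$.
- $\mathrm{rep}$ is the fraction of slots $t$ with $\Pr[F_t=F_{t'}]\ge1/2$ for some $t'<t$.

**Corollary 3.4.** *On the event of Theorem 3.3, the following hold for every $k$.*

*(a) Certification. Every turn-by-turn translator satisfies*
$$\mathrm{err}\le\frac{4K}{\alpha}(\mathrm{fail}+\varepsilon)+\mathrm{rep}.$$

*(b) Learning. Let $\Theta$ be any finite family of deterministic turn-by-turn translators that contains the ground truth. There is a learner that is given $D$, the prior, and $m\ge12\sqrt D\ln(9k^2n|\Theta|/\delta)$ untranslated conversations, and with probability at least $1-\delta$ achieves*
$$\mathrm{err}\le\frac{4K}{\alpha}\Big(\frac{\ln(3|\Theta|/\delta)}{m}+\varepsilon\Big).$$

*(c) Lossless translators. Let $\Delta=\ln(4n/D)/\ln n$. Every lossless turn-by-turn translator satisfies*
$$\mathrm{err}\le\frac{13K}{\alpha}(\mathrm{imp}+\Delta+\varepsilon).$$

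In (b), $\Theta$ may be the family of all deterministic turn-by-turn translators. In (c), take $\alpha,C,\gamma$ fixed and $D=n^{1-o(1)}$. Then plausibility alone certifies a lossless turn-by-turn translator.

Isolation is necessary in Theorem 3.3. With shared coins, the two sides could output an unrelated sample from $\tau$ and never fail. The rarity check is also necessary, since they could always output one fixed plausible fact. The next result concerns the gap.

**Proposition 3.5** (A small gap permits deceit). *Let $D\ge10^6$. Let $\tau$ be any distribution supported in $\Pi$ whose word probabilities are at most $2/D$ and whose maximal correlation is $1-\gamma$, where $0<\gamma\le1/\ln D$. For large enough $k$, some isolated pair has $\mathrm{fail}=O(\sqrt{\gamma\ln D})$ and $\Pr[F=a_i]\le3/D$ for all $i$.*

For fixed $C$ and $D=n^{\Omega(1)}$, Theorem 3.3 has $\varepsilon\to0$ when $\gamma\gg\ln\ln n/\ln n$. Proposition 3.5 gives nearly perfect deceit when the gap is $o(1/\ln n)$.

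### 3.2 Random knowledge graphs

We use the model of [1, Definition 3.1], conditioned on the dictionary. Fix $p\in(0,1)$ and $\alpha\in(0,1]$, and put $q=1-p$, $r=|X|$ and $d=pr$.

Each pair in $Y^2$ belongs to $P$ independently with probability $p$. Independently for each pair in $X^2$, membership in $T$ copies membership in $P$ with probability $\alpha$. Otherwise it is decided by a fresh coin of bias $p$. The distribution $\tau$ is uniform on $T$, and $\Pi=P$. Define
$$\mathrm{score}(F,G)=\Pr[(F(a),G(b))\in P]-\Pr[(F(a),G(\tilde b))\in P],$$
$$w_i(F)=\Pr[F=a_i]-\Pr[F=\tilde a_i],\qquad w_i(G)=\Pr[G=b_i]-\Pr[G=\tilde b_i].$$

**Theorem 3.6** (Soundness of the shuffle test). *Suppose $d\ge50\ln n$. There is $\varepsilon'=O((\ln n)^{5/2}/\sqrt d)$ such that, with probability at least $1-1/n$ over $T,P$, every $k$ and every isolated pair satisfy*
$$\Big|\mathrm{score}(F,G)-\alpha q\sum_iw_i(F)w_i(G)\Big|\le\varepsilon',\tag{2}$$
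$$\max_i\sqrt{\Pr[F=a_i]\Pr[G=b_i]}\ \ge\ \frac{\mathrm{score}(F,G)-\varepsilon'}{\alpha q}-O(r^{-1/32}).\tag{3}$$

By (2), the ground truth scores at least $\alpha q-\varepsilon'-O(1/r)$. When $\varepsilon'\ll\alpha q$, (3) shows that this score is nearly the maximum. It also shows that every pair with a nearly maximal score is nearly correct.

## 4 Discussion

In both models, a single cut in the text replaces the bound on translator size. The guarantees hold for all translators simultaneously. They therefore remain valid for a translator that was trained to pass the test.

**Judging success.** The shuffle score of a given translator can be estimated to within $\delta$, with constant confidence, from $O(\delta^{-2})$ fresh conversations. This cost does not depend on how the translator was obtained. Turning a test result into an accuracy bound does require bounds on the model parameters.

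The models are stylized. Threads are independent and account for all dependence between the turns. Facts have two words, and the ground truth has no frequent words. The constants in Theorem 3.3 make it an asymptotic statement. We make no claim about the time needed to find a good translator.

## References

[1] S. Goldwasser, D. F. Gruber, A. T. Kalai, O. Paradise. A theory of unsupervised translation motivated by understanding animal communication. NeurIPS, 2023. arXiv:2211.11081.

[2] O. Paradise, D. F. Gruber, A. T. Kalai. On non-interactive evaluation of animal communication translators. Preprint, 2025.

[3] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[4] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM J. Comput., 1988.

[5] É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Ann. Probab., 2016.

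[6] H. S. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.

[7] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

[8] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. IEEE Trans. Inf. Theory, 2011.

[9] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica, 2006.

[10] M. Ben-Or, S. Goldwasser, J. Kilian, A. Wigderson. Multi-prover interactive proofs: how to remove intractability assumptions. STOC, 1988.

[11] S. Kamath, V. Anantharam. On non-interactive simulation of joint distributions. arXiv:1505.00769.

[12] T. Łuczak, J. Nešetřil. A probabilistic approach to the dichotomy problem. SIAM J. Comput., 2006.

[13] Y. Alekseev, Y. Filmus. Approximate polymorphisms of predicates. arXiv:2506.12155.

[14] P. Keevash, N. Lifshitz, E. Long, D. Minzer. Hypercontractivity for global functions and sharp thresholds. J. Amer. Math. Soc., 2024.

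## A Proofs for the Common Nonsense Model

### A.1 Proof overview

Two independent, unpredictable words form nonsense with probability about $\alpha$, even if their distributions depend on $S$. This is the two-source extractor property of a random matrix [4].

We can make $F$ and $G$ independent by revealing one randomly chosen end of each thread, as in Raz's proof of parallel repetition [3]. However, this may make them predictable. If $F$ is a function of $a_1$, then revealing $a_1$ determines it.

We therefore let each side *protect* a few threads, chosen according to its own input and output. If one side protects a thread, we reveal the other end. If both protect it, we reveal nothing and call the thread *open*. The proof rests on three facts:

- The adaptive rule still factorizes, so the two sides interact only through the open threads.
- Protecting $O(\log D)$ threads keeps a rare output unpredictable, whatever $k$ is.
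- There are few enough open threads for a union bound. It shows that the only way to beat the nonsense rate is to report the fact on an open thread.

### A.2 Two properties of the nonsense

**Lemma A.1.** *Except with probability $4ne^{-\gamma^2D/(128C)}+2^{13}C^4/(\gamma^4D)$, the distribution $\tau$ is $(4C,\gamma/2,D/2)$-regular, and there are functions $g,g':X\to[0,1]$ with*
$$\frac{\tau(x,x')}{\mu(x)\nu(x')}=4C\,h(x,x')\,g(x)\,g'(x'),\quad\text{where}\quad h(x,x')=\frac{\mathbf 1_S(x,x')\,\tau_0(x,x')}{C\mu_0(x)\nu_0(x')}\in[0,1].\tag{4}$$

*Proof.* Let $\beta=1-\alpha\ge1/2$. Under $\tau_0$, every conditional word probability is at most $C/D$. By Hoeffding's inequality, outside the first failure probability, the conditional probability of $S$ given any first or second word lies in $\beta(1\pm\gamma/8)$. Then so does $Z=\tau_0(S)$, and the ratios $\mu/\mu_0$ and $\nu/\nu_0$ lie in $[7/9,9/7]$. This gives the spread bound. It also gives (4), and hence the density bound, with $g=7\mu_0/(9\mu)$ and $g'=9\nu_0/(28Z\nu)$.

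For the gap, consider the matrix
$$W(x,x')=\frac{\tau_0(x,x')\,(\mathbf 1_S(x,x')/\beta-1)}{\sqrt{\mu_0(x)\nu_0(x')}}.$$
Its entries are independent, centered and bounded by $C\sqrt{\mu_0(x)\nu_0(x')}$. Only terms with a repeated row or column contribute to $\mathbb E\operatorname{tr}(WW^\top)^2$, so this expectation is at most $2C^4/D$. By Markov's inequality, $\|W\|\le\gamma/8$ outside the second failure probability.

Given $u,v$, shift both by the same constant so that $\mathbb E_{\mu_0}u=0$, and put $Q=\mathbb E_{\mu_0}u^2+\mathbb E_{\nu_0}v^2$. Applying (1) to the centered functions gives $\mathbb E_{\tau_0}(u-v)^2\ge\gamma Q$. Expanding the square,
$$\frac Z\beta\,\mathbb E_\tau(u-v)^2\ge\mathbb E_{\tau_0}(u-v)^2-(\gamma/8+\|W\|)Q\ge\tfrac34\gamma Q.$$
Finally, $Z/\beta\le9/8$ and $Q\ge\frac79(\operatorname{Var}_\mu u+\operatorname{Var}_\nu v)$. So $\tau$ satisfies (1) with $\gamma/2$. ∎

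Let $N(y,y')=\mathbf 1[(y,y')\notin S]-\alpha$. For $s\ge0$ and $a,b\in X^s$, define
$$\Psi(a,y;b,y')=N(y,y')\prod_{i=1}^sh(a_i,b_i)\,\mathbf 1[(a_i,b_i)\ne(y,y')].$$

**Lemma A.2.** *With probability at least $1-1/n$, the following holds for all $s\ge0$ and $\delta>0$. If $\lambda,\lambda'$ are nonnegative measures on $X^s\times Y$ with total masses $w,w'$, and both of their $Y$-marginals are pointwise at most $\delta$, then*
$$\Big|\sum\lambda(a,y)\lambda'(b,y')\Psi(a,y;b,y')\Big|\le5(s+1)\sqrt{\delta\min(w,w')\ln n}\;(w+w').$$

*Proof.* Fix $t$ points $(a^u,y_u)$ with distinct $y_u$, and $t$ points $(b^v,y'_v)$ with distinct $y'_v$. In the resulting $t\times t$ grid, discard the cells where an indicator in $\Psi$ vanishes. Each remaining cell *owns* the coin at $(y_u,y'_v)$, and different cells own different coins. The cell also reads at most $s$ other coins through $h$.

Draw an arc from each cell to the owners of the other coins it reads. Out-degrees are at most $s$, so every subgraph has a vertex of total degree at most $2s$. The cells can therefore be properly colored with $2s+1$ colors. This extends the three-way partition used by GGKP.

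For a color class $I$, condition on all coins not owned by $I$. Its terms become independent and centered, each in an interval of length at most one. By Hoeffding's inequality, their sum has absolute value at most $\sqrt{3(s+1)t|I|\ln n}$, except with probability $2n^{-6(s+1)t}$. Summing over the classes by Cauchy–Schwarz,
$$|\text{average of }\Psi\text{ over the grid}|\le3(s+1)\sqrt{\ln n/t}.\tag{5}$$
There are at most $n^{2(s+1)t}$ grids with given $s,t$. So (5) holds for all grids, except with probability $\sum_{s\ge0,t\ge1}2(2s+1)n^{-4(s+1)t}\le1/n$.

If $\min(w,w')<\delta$, the lemma follows from $|\Psi|\le1$. Otherwise let $t=\lfloor\min(w,w')/\delta\rfloor$. The $Y$-marginal of $\lambda/w$ is at most $1/t$, so it is a mixture of uniform distributions on $t$-element sets. Drawing an $a$ conditionally on each $y$ writes $\lambda/w$ as a mixture of uniform distributions on $t$ points with distinct $y$. The same holds for $\lambda'/w'$. Now average (5), multiply by $ww'$, and use $t\ge\min(w,w')/(2\delta)$. ∎

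The assumption $\varepsilon<1$ gives $\ln D\ge10^5(\ln^2C/\gamma)(3+\frac12\ln\ln n)$. Hence $D\ge e^{10^5}$, and each of $C$, $1/\gamma$ and $\ln n$ is at most $D^{1/100}$. Also $n\ge D$. The two lemmas therefore hold together with probability at least $1-D^{-1/2}$.

This is the event of Theorem 3.3, and we fix such an $S$ through Section A.5. The ground truth never fails, because its facts lie in $\Pi$ and $2/D\le D^{-1/2}$.

### A.3 The main lemma

Set
$$L=2^{36}C^4,\qquad j=\Big\lfloor\frac{\gamma\ln D}{28\ln^2L}\Big\rfloor,\qquad\Gamma=(\sqrt L/64)^j=(64C)^{2j}.$$
Since $\ln L\le40\ln C$, we have $16\sqrt{\ln n}\,2^{-j}\le\varepsilon$.

Fix an isolated pair. For $y\in Y$, define
$$M_i^y=\Pr[F=y\mid a_{\le i}],\qquad\ell_i^y(x)=\frac{\Pr[F=y\mid a_{<i},\,a_i=x]}{M_{i-1}^y},$$
with $\ell_i^y\equiv1$ if the denominator is zero. The function $\ell_i^y$ is determined by $a_{<i}$ and has $\mu$-mean one. Also put $\bar\ell_i^y(x')=\sum_x\tau(x\mid x')\ell_i^y(x)$. This function has $\nu$-mean one and is at most $4C$.

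Call $i$ a *jump* if $\ell_i^F(a_i)\ge L$. The protected set $U=U(a,F)$ consists of the first $j$ jumps, or all of them if there are fewer. Define $V=V(b,G)$ symmetrically.

Let $\mathcal R$ be the event that both outputs are rare. Let $\mathcal F$ be the event that $(F,G)=(a_i,b_i)$ for some $i\in U\cap V$.

**Lemma A.3** (Invented facts are nonsense at rate $\alpha$).
$$\big|\mathbb E\big[N(F,G)\,\mathbf 1_{\mathcal R\setminus\mathcal F}\big]\big|\le14\sqrt{\ln n}\;2^{-j}.$$

*Proof.* **Step 1: revealing the threads.** Toss independent fair coins $\xi_i\in\{\mathsf a,\mathsf b\}$, and partition $[k]$ into sets $A,B,O$ as follows.

- Set $O=U\cap V$.
- Put $U\setminus V$ in $B$, and put $V\setminus U$ in $A$.
- Put each remaining $i$ in $A$ if $\xi_i=\mathsf a$, and in $B$ otherwise.

The revealed information is $z=(A,B,O,a_A,b_B)$.

For a fixed value of $z$, define a distribution $Q_z$ of $(a,F)$. Its coordinates $a_i$ are independent. They are fixed by $z$ on $A$, drawn from $\tau(\cdot\mid b_i)$ on $B$, and drawn from $\mu$ on $O$. Then $F$ is generated from $a$ by the translator. Define $Q'_z$ for $(b,G)$ symmetrically. Set
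$$\omega(z)=2^{-(k-|O|)}\prod_{i\in A}\mu(a_i)\prod_{i\in B}\nu(b_i),$$
$$\phi_z(U)=2^{|U\setminus O|}\mathbf 1[O\subseteq U\subseteq O\cup B],\qquad\phi'_z(V)=2^{|V\setminus O|}\mathbf 1[O\subseteq V\subseteq O\cup A].$$

Given $U$ and $V$, a partition is possible exactly when both indicators equal one. Its probability is then $2^{-(k-|U\cup V|)}$, and $|U\cup V|=|O|+|U\setminus O|+|V\setminus O|$. Consequently,
$$\Pr[z,a,F=y,b,G=y']=\omega(z)\cdot Q_z(a,y)\phi_z(U)\cdot Q'_z(b,y')\phi'_z(V)\cdot\prod_{i\in O}\frac{\tau(a_i,b_i)}{\mu(a_i)\nu(b_i)}.\tag{6}$$

**Step 2: a witness of unpredictability.** For $M_k^y>0$, define
$$\Lambda(z,a,y)=\frac1{M_k^y}\prod_{i\in O}\ell_i^y(a_i)\prod_{i\in B}\frac{\ell_i^y(a_i)}{\bar\ell_i^y(b_i)},$$
where $0/0=0$. Fix $z$ and $y$. Under $Q_z$, the $i$th factor in these products has conditional mean at most one given $a_{<i}$. The product of all these factors thus has mean at most one. Since $Q_z[F=y\mid a]=M_k^y$, it follows that
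$$Q_z[F=y\text{ and }\Lambda\ge\Gamma]\le1/\Gamma.\tag{7}$$

**Step 3: the witness is usually large.** We claim that, in the actual experiment,
$$\Pr[\Lambda<\Gamma\mid F=y]\le2\cdot2^{-j}\quad\text{for every rare }y\text{ of positive probability}.\tag{8}$$

Condition on $F=y$ throughout this step, and drop the superscript $y$. The law of $(a,b)$ now has density $\prod_i\ell_i(a_i)$ with respect to $\tau^k$. Thus, given the earlier threads, $(a_i,b_i)$ has law $\ell_i(x)\tau(x,x')$.

Let $v_i=\mathbb E_\mu(\sqrt{\ell_i}-1)^2\le2$ and $H=\sum_iv_i$. Each $v_i$ is determined by the earlier threads, and $\operatorname{Var}_\mu\sqrt{\ell_i}=v_i-v_i^2/4\ge v_i/2$. We use two supermartingales.

First, let $W_i=(\bar\ell_i(b_i)/\ell_i(a_i))^{1/2}$ if $\xi_i=\mathsf b$, and $W_i=1$ otherwise. By the gap of $\tau$,
$$\mathbb E[W_i\mid\text{past}]=1-\tfrac14\mathbb E_\tau\Big(\sqrt{\ell_i(x)}-\sqrt{\bar\ell_i(x')}\Big)^2\le1-\gamma v_i/16.$$
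Hence $\mathbb E[e^{\gamma H/16}\prod_iW_i]\le1$.

Put $W=\prod_{i\notin U\cup V}W_i$. Given $(a,b,G)$ and the coins outside $U\cup V$, all coins in $U\cup V$ equal $\mathsf a$ with probability at least $4^{-j}$. In that case $\prod_iW_i=W$. Therefore $\mathbb E[e^{\gamma H/16}W]\le4^j$. By Markov's inequality, except with probability $2^{-j}$,
$$W^{-2}\ge64^{-j}e^{\gamma H/8}.\tag{9}$$

Second, let $\kappa=1/\ln L<1/10$. Put $f(\ell)=\ell^\kappa$ for $\ell<L$, and $f(\ell)=1$ otherwise. For all $\ell\ge0$,
$$\ell f(\ell)\le\ell+\kappa(\ell-1)+3(\sqrt\ell-1)^2.$$
This is immediate for $\ell\ge L$. For $\ell=u^2<L$, the function $u^{2+2\kappa}-(1+\kappa)u^2+\kappa$ and its derivative vanish at $u=1$. Its second derivative is at most $(2+2\kappa)((1+2\kappa)e-1)<6$, which gives the inequality.

It follows that $\mathbb E[f(\ell_i(a_i))\mid\text{past}]\le1+3v_i$, so $\mathbb E[e^{-3H}\prod_if(\ell_i(a_i))]\le1$. By Markov's inequality, except with probability $2^{-j}$,
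$$\prod_{i\text{ not a jump}}\ell_i(a_i)\le L^{j+3H}.\tag{10}$$

Assume (9) and (10), and put $J=M_k^{-1}\prod_{i\in U}\ell_i(a_i)\ge1$. Each $i\in U$ lies in $O\cup B$, so it contributes at least $\ell_i(a_i)/(4C)\ge\sqrt{\ell_i(a_i)}$ to $\Lambda$. Indices in $V\setminus U$ contribute no factor. The remaining indices together contribute $W^{-2}$. Thus
$$\Lambda\ge64^{-j}e^{\gamma H/8}\sqrt J.$$
There are three cases.

- If $|U|=j$, then $J\ge L^j$.
- If $H\ge(4j/\gamma)\ln L$, then $e^{\gamma H/8}\ge L^{j/2}$.
- Otherwise, $U$ contains all jumps and $H<(4j/\gamma)\ln L$. Rarity gives $M_k^{-1}\prod_i\ell_i(a_i)=1/M_0\ge\sqrt D$. By (10) and the choice of $j$, we get $J\ge\sqrt D\,L^{-j-3H}\ge L^j$.

In each case $\Lambda\ge\Gamma$, which proves (8).

**Step 4: applying Lemma A.2.** Call the first side *good* if $F$ is rare and $\Lambda\ge\Gamma$. This depends only on $(z,a,F)$. Define goodness of the second side symmetrically. By (8), replacing $\mathcal R$ with the event that both sides are good changes the expectation in the lemma by at most $4\cdot2^{-j}$.

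Only values of $z$ with $|O|\le j$ contribute. For each of them, define
$$\lambda_z(a_O,y)=\prod_{i\in O}g(a_i)\sum_{a\text{ extending }a_O}Q_z(a,y)\,\phi_z(U)\,\mathbf 1[\text{first side good}].$$
Define $\lambda'_z$ symmetrically, using $g'$. By (4) and (6), the modified expectation equals
$$\sum_z\omega(z)(4C)^{|O|}\sum\lambda_z(a_O,y)\,\lambda'_z(b_O,y')\,\Psi(a_O,y;b_O,y').\tag{11}$$

The masses $w_z,w'_z$ of these measures are at most $2^j$. By (7), their $Y$-marginals are at most $2^j/\Gamma$.

For a fixed partition, averaging $Q_z$ over the revealed words gives the original law of $(a,F)$. For fixed $O$ and $U$, averaging $\phi_z(U)$ over the choices of $A,B$ gives $\mathbf 1[O\subseteq U]$. Hence
$$\sum_z\omega(z)w_z\le\sum_O\Pr[O\subseteq U]\le2^j,$$
and likewise for $w'_z$.

By Lemma A.2 and $j+1\le2^j$, the absolute value of (11) is at most
$$(4C)^j\cdot5\cdot2^j\cdot\sqrt{4^j\ln n/\Gamma}\cdot2\cdot2^j=10\sqrt{\ln n}\;2^{-j}.$$
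Adding $4\cdot2^{-j}$ completes the proof. ∎

For example, if $P=Y^2$, $F=a_1$ and $G=b_2$, then $U\cap V=\emptyset$ and the lemma gives $\mathrm{fail}=\alpha\pm\varepsilon$. This shows that the threshold $\alpha$ cannot be raised.

### A.4 Proof of Theorem 3.3

Lemma A.3 gives
$$\mathrm{fail}\ge\Pr[\mathcal R^c]+\alpha\Pr[\mathcal R\setminus\mathcal F]-14\sqrt{\ln n}\,2^{-j}\ge\alpha(1-\Pr[\mathcal F])-14\sqrt{\ln n}\,2^{-j}.\tag{12}$$
The thread reported in $\mathcal F$ may depend on the conversation. To obtain one fixed thread, we use a quantitative form of the hypercontractivity of Ahlswede and Gács [7].

**Lemma A.4.** *Let $\eta=\gamma/(30\ln C)$. For all $u,v:X^k\to[0,1]$,*
$$\mathbb E[u(a)v(b)]\le(\mathbb Eu\;\mathbb Ev)^{(1+\eta)/2}.$$

*Proof.* Let $\sigma=2/(1+\eta)$, with conjugate exponent $\sigma'$, and first take $k=1$. The operator with kernel $\tau/(\mu\nu)-1$ has $L^2\to L^2$ norm at most $1-\gamma/2$ and $L^1\to L^\infty$ norm at most $4C$. By Riesz–Thorin interpolation, its $L^\sigma\to L^{\sigma'}$ norm is at most
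$$(1-\gamma/2)^{1-\eta}(4C)^\eta\le e^{-3\eta}\le\sigma-1.$$
Ricard and Xu [5] proved that $(\mathbb Eu)^2+(\sigma-1)\|u-\mathbb Eu\|_\sigma^2\le\|u\|_\sigma^2$ for $1<\sigma\le2$. With Cauchy–Schwarz, this gives
$$\mathbb E[uv]\le\mathbb Eu\,\mathbb Ev+(\sigma-1)\|u-\mathbb Eu\|_\sigma\|v-\mathbb Ev\|_\sigma\le\|u\|_\sigma\|v\|_\sigma.$$
Applying this bound one thread at a time extends it to every $k$. Finally, $\|u\|_\sigma\le(\mathbb Eu)^{1/\sigma}$, and likewise for $v$. ∎

Let $x_i=\Pr[i\in U,\,F=a_i]$ and $x'_i=\Pr[i\in V,\,G=b_i]$. Let $p_i$ be the probability that both events occur. Then $\Pr[\mathcal F]\le\sum_ip_i$, and each of $\sum_ix_i$ and $\sum_ix'_i$ is at most $j$.

Put $\theta=\eta/(1+\eta)$. Applying Lemma A.4 to the conditional probabilities of the two events gives $p_i\le p_i^\theta\sqrt{x_ix'_i}$.

Let $I=\{i:p_i\ge D^{-1/4}\}$, so that $|I|\le jD^{1/4}$. The number of $i\in I$ with $a_i=F$ is at most one plus the number of pairs in $I$ that carry equal words. Hence $\sum_{i\in I}x_i\le1+j^2D^{-1/2}$, and likewise for $x'_i$. Using Cauchy–Schwarz on $I$ and on its complement,
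$$\Pr[\mathcal F]\le(\max_ip_i)^\theta+j^2D^{-1/2}+jD^{-\theta/4}\le(\max_ip_i)^\theta+2\cdot2^{-j}.$$
The last step uses $D^{-1/2}\le D^{-\theta/4}\le e^{-12j}$, which follows from the definition of $j$.

Combining this with (12) gives $(\max_ip_i)^\theta\ge1-(\mathrm{fail}+\varepsilon)/\alpha$. The theorem follows because $1/\theta\le K$. ∎

### A.5 Proof of Corollary 3.4

For each slot $t$, Theorem 3.3 gives a thread $i(t)$ with
$$e_t:=\Pr[(F_t,G_t)\ne(a_{i(t)},b_{i(t)})]\le K(\mathrm{fail}(F_t,G_t)+\varepsilon)/\alpha.$$
Let $\bar e$ be the average of the $e_t$.

**(a)** Keep the slots that have $e_t\le1/4$ and are not counted by $\mathrm{rep}$. Their threads are distinct, since two of them with the same thread would agree with probability at least $1/2$. Extend this assignment to a permutation. Every other slot is counted by $\mathrm{rep}$ or has $4e_t>1$. Thus $\mathrm{err}\le4\bar e+\mathrm{rep}$.

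**(b)** The learner outputs any member of $\Theta$ that passes three checks on the sample:

1. Every translated fact is plausible.
2. No word is the value of any $F_t$ or $G_t$ in more than $m/(2\sqrt D)$ samples.
3. No two of the $F_t$ agree in more than $m/4$ samples.

For the ground truth, each word probability and each agreement probability is at most $2/D$. By Chernoff bounds, it is rejected with probability at most $3k^2ne^{-m/(12\sqrt D)}\le\delta/3$.

A translator with a non-rare word, or with $\mathrm{rep}>0$, passes with probability at most $e^{-m/(12\sqrt D)}\le\delta/(3|\Theta|)$. A translator with $\mathrm{imp}>\ln(3|\Theta|/\delta)/m$ passes with probability at most $(1-\mathrm{imp})^m\le\delta/(3|\Theta|)$. Take a union bound and apply (a).

**(c)** We may assume $\Delta\le1/2$. Write $\mathrm{Ent}$ for Shannon entropy. By injectivity,
$$\mathrm{Ent}(F_1,\dots,F_k)=k\,\mathrm{Ent}(\mu)\ge k\ln(D/2).$$
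Let $\beta_t$ be the probability that $F_t$ is not rare. There are at most $\sqrt n$ non-rare words, so $\mathrm{Ent}(F_t)\le\ln2+(1-\beta_t/2)\ln n$. By subadditivity, the average of $\beta_t$ is at most $2\Delta$. The same holds for $G$, so $\mathrm{fail}\le\mathrm{imp}+4\Delta$.

Let $I=\{i(t):t\in[k]\}$. Fano's inequality gives
$$k\,\mathrm{Ent}(\mu)\le|I|\,\mathrm{Ent}(\mu)+k\ln2+k\bar e\ln n.$$
Since $\mathrm{Ent}(\mu)\ge\frac12\ln n$, we get $1-|I|/k\le2\bar e+\Delta$. Keep one slot for each thread in $I$ and extend to a permutation. Then $\mathrm{err}\le3\bar e+\Delta$, which implies the stated bound. ∎

### A.6 Proof of Proposition 3.5

The two sides agree on a random index, in the manner of Bogdanov and Mossel [8], and use it to select a prepared fact.

Take a maximal matching $(y_1,y'_1),\dots,(y_t,y'_t)$ in the bipartite support graph of $\tau$. Its endpoints cover the support, so $t\ge D/4$.

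Choose functions $u,v$ with mean zero, variance one and correlation $1-\gamma$. Divide the threads into $t$ long blocks. Let $Z_s$ and $Z'_s$ be the normalized sums of $u(a_i)$ and $v(b_i)$ over block $s$. As the blocks grow, these converge to independent pairs of standard Gaussians with correlation $1-\gamma$. We compute in this limit.

Choose $c=O(\sqrt{\ln D})$ so that $\Pr[Z_s>c]=1/(2\sqrt D)$. Let $F=y_s$ for the first $s$ with $Z_s>c$, and $F=y_t$ if there is none. Define $G$ in the same way from $Z'_s$ and $y'_s$. Every word has probability at most $1/(2\sqrt D)+e^{-\sqrt D/8}<D^{-1/2}$, so all outputs are rare.

By considering the first block in which either sum exceeds $c$, we see that the two indices differ with probability at most $2\Pr[Z'_1\le c\mid Z_1>c]$. Write $Z'_1=(1-\gamma)Z_1+\sqrt{2\gamma-\gamma^2}\,\zeta$, where $\zeta$ is an independent standard Gaussian. The event $Z'_1\le c$ forces
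$$Z_1-c\le2(\gamma c+\sqrt{2\gamma}\,|\zeta|).$$
Given $Z_1>c$, the density of $Z_1$ is at most $2c$. The indices therefore differ with probability $O(\gamma c^2+c\sqrt\gamma)=O(\sqrt{\gamma\ln D})$. When they agree, the output is plausible.

As the blocks grow, $F$ becomes independent of any single $a_i$. This holds uniformly in $i$, by symmetry within each block. Hence $\Pr[F=a_i]\le2/D+o(1)$. ∎

## B Proofs for Random Knowledge Graphs

We first prove a bound for one thread, and then extend it by a martingale argument. Identify $T$ and $P$ with their adjacency matrices. For $M:X\to\mathbb R^Y$, write $\|M\|^2=\mathbb E\|M(x)\|_1^2$, where $x$ follows the relevant marginal.

**Lemma B.1.** *There is $\eta=O((\ln n)^{3/2}/\sqrt d)$ such that the following holds with probability at least $1-1/n$. The maximal correlation of $\tau$ is at most $\eta$, its word probabilities are at most $3/r$, and for all $M,M':X\to\mathbb R^Y$ with $\mathbb E_\mu M=\mathbb E_\nu M'=0$,*
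$$\Big|\mathbb E_\tau\big[M(x)^\top PM'(x')\big]-\alpha q\,\mathbb E_\mu[M(x)_x]\,\mathbb E_\nu[M'(x')_{x'}]\Big|\le\eta\|M\|\|M'\|.$$

*Proof.* Let $\eta_0=\sqrt{12\ln n/d}<1/2$. By Chernoff bounds, all row and column sums of $T$ lie in $d(1\pm\eta_0)$, except with probability $4n^{-3}$. Then $|T|=dr(1\pm\eta_0)$. Also, $\mu$ and $\nu$ are at most $3/r$ and are within a factor $1\pm O(\eta_0)$ of uniform.

For $f,g:X\to Y$, define
$$A^{f,g}(x,x')=(T(x,x')-p)\,P(f(x),g(x'))-\alpha pq\,\mathbf 1[f(x)=x,\ g(x')=x'].$$
We claim that all these matrices, and also the matrix with entries $T(x,x')-p$, have operator norm $O(\sqrt d\,(\ln n)^{3/2})$.

Fix $f,g$ and vectors $u,v\in\{0,\pm1\}^X$. Let $s\le t$ be their two support sizes. In $u^\top A^{f,g}v$, the cell $(x,x')$ uses its own randomness and that of at most one other pair. As in Lemma A.2, three colors suffice to separate each cell from that other pair.

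Condition on everything outside one color class. Its terms are then independent, bounded by one, and of variance at most $p$. They are also centered, since $\mathbb E[T(e)-p]=0$ and $\mathbb E[(T(e)-p)P(e)]=\alpha pq$ for each pair $e\in X^2$. Bernstein's inequality gives
$$|u^\top A^{f,g}v|=O\big(\sqrt{pst^2\ln n}+t\ln n\big),$$
except with probability $6n^{-12t}$. The same holds for $T-p$. For each $t$, there are at most $n^{6t}$ choices of $u,v$ and of the values of $f,g$ on their supports. The bound therefore holds for all choices, except with probability $13n^{-6}$.

Each of the matrices has absolute row and column sums at most $4d$, so the bilinear form is also at most $4ds$. Since $pt\le d$ and $\min(t\ln n,ds)\le\sqrt{std\ln n}$, it is $O(\sqrt{std\ln n})$. By convexity, the same bound holds for vectors with entries in $[-1,1]$ and supports of these sizes.

To pass to operator norms, we use a dyadic decomposition in the spirit of [9]. Sort the entries of a unit vector by decreasing magnitude, and let block $i$ hold the ranks in $[2^i,2^{i+1})$. Write the largest magnitude in block $i$ as $c_i2^{-i/2}$. Then $\sum_ic_i^2\le3$, so $\sum_ic_i=O(\sqrt{\ln n})$. Summing over pairs of blocks proves the claim.

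Now choose $f(x)=y$ with probability $|M(x)_y|/\|M(x)\|_1$, and set $u_x=\operatorname{sign}(M(x)_y)\|M(x)\|_1$. If $M(x)=0$, take $u_x=0$ and any $f(x)$. Independently, choose $g,v$ from $M'$ in the same way. Average $u^\top A^{f,g}v$ over these choices and divide by $dr$. With $\mathbb E_U$ denoting the uniform average over $X$, this gives
$$\frac{|T|}{dr}\,\mathbb E_\tau[M^\top PM']=(\mathbb E_UM)^\top P(\mathbb E_UM')+\alpha q\,\mathbb E_U[M(x)_x]\,\mathbb E_U[M'(x')_{x'}]\pm O\Big(\frac{(\ln n)^{3/2}}{\sqrt d}\Big)\|M\|\|M'\|.$$

Replacing the uniform averages by $\mu$ and $\nu$, and dividing by $|T|/(dr)$, changes the main terms by $O(\eta_0)\|M\|\|M'\|$. The first term on the right then vanishes, which gives the stated inequality. The same calculation with $T-p$ and scalar functions bounds the maximal correlation. ∎

**Proof of Theorem 3.6.** Let $M_i\in\mathbb R^Y$ be the conditional law of $F$ given $a_{\le i}$, and let $M'_i$ be that of $G$ given $b_{\le i}$. Both are martingales with respect to the sequence of threads. Write $\Delta_i$ and $\Delta'_i$ for their increments. Then
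$$\mathrm{score}=\mathbb E[M_k^\top PM'_k]-M_0^\top PM'_0=\sum_i\mathbb E[\Delta_i^\top P\Delta'_i].$$

Let $s_i=\mathbb E\|\Delta_i\|_1^2$ and $c_i=\mathbb E[(\Delta_i)_{a_i}\mid a_{<i}]$, and define $s'_i,c'_i$ symmetrically. We have $\mathbb Ec_i^2\le s_i$. Since $a_i$ is independent of $a_{<i}$, we also have $\mathbb Ec_i=w_i(F)$.

Applying Lemma B.1 conditionally on the earlier threads, and then Cauchy–Schwarz, gives
$$\mathbb E[\Delta_i^\top P\Delta'_i]=\alpha q\,\mathbb E[c_ic'_i]\pm\eta\sqrt{s_is'_i}.$$
The maximal correlation of independent copies of $\tau$ equals that of $\tau$ [6]. Hence
$$\mathbb E[c_ic'_i]=w_i(F)w_i(G)\pm\eta\sqrt{s_is'_i}.$$
By Pinsker's inequality and the chain rule for mutual information,
$$\sum_is_i\le2\sum_iI(F;a_i\mid a_{<i})\le2\ln n,$$
and likewise for $s'_i$. This proves (2) with $\varepsilon'=4\eta\ln n$.

For (3), write $w_i=w_i(F)$ and $w'_i=w_i(G)$. For $I\subseteq[k]$, let
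$$Z_y=\sum_{i\in I}w_i\,(\mathbf 1[a_i=y]-\mu(y)),\qquad\text{so that}\qquad\mathbb EZ_F=\|w_I\|_2^2.$$
Taking $I=[k]$ and using $\mathbb EZ_F\le(\sum_y\mathbb EZ_y^2)^{1/2}\le\|w\|_2$ shows that $\|w\|_2\le1$.

Let $J=\{i:|w_i|\ge r^{-1/8}\}$, so that $|J|\le r^{1/4}$. For $I=[k]\setminus J$, fourth moments give
$$\|w_I\|_2^2\le\Big(\sum_y\mathbb EZ_y^4\Big)^{1/4}\le\big(\|w_I\|_4^4+9/r\big)^{1/4}=O(r^{-1/16}).$$
Also, $|w_i|\le\Pr[F=a_i]+3/r$. Counting repeated words as in Section A.4 therefore gives $\sum_{i\in J}|w_i|\le1+O(r^{-1/2})$.

The same bounds hold for $w'$ and the corresponding set $J'$. Using Cauchy–Schwarz on $J\cap J'$ and on its complement,
$$\sum_iw_iw'_i\le\max_i\sqrt{|w_iw'_i|}+O(r^{-1/32})\le\max_i\sqrt{\Pr[F=a_i]\Pr[G=b_i]}+O(r^{-1/32}).$$
Together with (2), this proves (3). ∎

## C Related Work

**Unsupervised translation.** The two underlying models and the idea of isolated adversaries are due to GGKP [1]. Evaluation by turn-by-turn translation and shuffling is due to [2]. Our version of the test draws the replacement response from an independent conversation. We are not aware of an earlier soundness proof for either test against adversarial translators of unbounded size.

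**Isolated parties.** Separating two parties in order to check their claims is the principle behind multi-prover proofs [10]. Which joint distributions they can generate from correlated inputs is the subject of non-interactive simulation. The standard obstructions there are maximal correlation and hypercontractivity [6, 7, 11]. These quantities are unchanged when the outputs are relabeled, so on their own they cannot tell a correct dictionary from a wrong one.

**Polymorphisms.** A deterministic isolated pair with always-plausible output is a generalized polymorphism from the source relation to $\Pi$. Łuczak and Nešetřil [12] showed that almost all relational structures are projective, which is a statement about exact polymorphisms. Alekseev and Filmus [13] showed that approximate polymorphisms are close to exact ones, for Boolean predicates and for a class of predicates on larger alphabets. Their tolerance depends on the predicate. Theorem 3.3 concerns randomly perturbed predicates and rare outputs. Its tolerance does not shrink as the vocabulary grows, provided $\varepsilon\to0$, and it applies up to the threshold $\alpha$.

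**Techniques.** Revealing a random end of each coordinate comes from Raz [3]. Separating a rare event into a part explained by a few coordinates and a noise-sensitive part is the theme of global hypercontractivity [14]. Lemma A.3 combines these ideas. It lets the two parties choose protected coordinates adaptively while preserving the factorization (6).

## D Future Work

1. Extend Theorem 3.3 to dependent threads, such as those generated by a grammar.
2. Determine how far the density condition can be weakened for arbitrary initial distributions. Theorem 3.6 covers sparse languages only when they are random.
3. Remove the $\ln\ln n$ factor between the gap that suffices in Theorem 3.3 and the gap that permits deceit in Proposition 3.5.
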